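\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,enumitem,mdframed,hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Rare Hidden Contexts Can Make Contextual MDPs\\ Exponentially Hard to Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a contextual Markov decision process, each trajectory is generated by one of $K$ MDPs whose identity is hidden. Learning can require a number of trajectories exponential in $K$, but in the known examples only an $O(1/K)$ fraction of the trajectories can be rewarded. We show that the exponential cost remains when one context generates all but an $\eta$ fraction of the trajectories and all of its trajectories can be rewarded. With $A$ actions, $S\ge\Lambda=(K\log(SA)/\eta)^{O(\log K)}$ states and horizon $T\ge K\lceil\log_2 SA\rceil$, every learner needs $\Omega((SA/\Lambda)^K)$ trajectories in the worst case before it sees any reward.

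We then ask how rare the other contexts must be to become harmless. For every fixed $K$, with $A$ a suitably large power of $S$, a total frequency of $O(S^{-1/3})$ already forces $\Omega(A^{K-1})$ trajectories. Conversely, suppose that each trajectory comes from one fixed context with probability at least $1-\eta$ given the past. We give a polynomial algorithm whose output policy loses $O(\eta\sqrt S\,T^3)$ per trajectory, however many other contexts there are. Up to factors depending on the horizon, the frequency that polynomial learners can tolerate therefore lies between $S^{-1/2}$ and $S^{-1/3}$. The exact exponent remains open.
\end{abstract}

\section{Introduction}

A Markov Decision Process (MDP) describes one source of trajectories. A website, however, serves several kinds of visitors and is seldom told which kind has arrived. \citet{hallak} introduced the \emph{Contextual MDP} (CMDP) for this situation. A hidden context is selected before each trajectory and fixes its transition probabilities. Their solution clusters trajectories by context, and its analysis assumes that the contexts are separated, that trajectories are long, and that every context appears often. They also ask how the difficulty grows with the number $K$ of contexts, and they warn that outlying trajectories may spoil an estimated model.

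Without such assumptions, the worst-case number of trajectories is now known to be exponential in $K$ \citep{kwon21,kwon24}. In the examples behind the lower bound, the contexts are about equally likely and only one of them can be rewarded. A learner that gives up on that context loses on a $1/K$ fraction of the trajectories. These examples leave open whether it is expensive to serve \emph{most} of the visitors well.

\subsection{Motivation for Studying Rare Contexts}

Consider the most favorable case. Ninety-nine percent of the visitors follow one MDP, and the remaining one percent follow a few others. The unusual visitors arrive independently at random, and their dynamics are fixed in advance. They change the success probability of any policy by at most $0.01$. It is natural to expect that an outlier-robust version of a standard algorithm will learn a good policy in polynomially many trajectories.

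Our main result is that no algorithm does. A small population can conceal the behavior of the majority almost completely, and the resulting exponent is the full $K$ of the general problem (Theorem~\ref{thm:main}). In our examples a single stationary policy is optimal in all contexts, so the learner never needs to identify the context in order to act. If the unusual trajectories were labeled, it could discard them and solve an ordinary MDP.

The concealing population may even be polynomially small: a frequency of order $S^{-1/3}$ suffices, where $S$ is the number of states (Theorem~\ref{thm:cube}). We complement this with an algorithm that tolerates a frequency of order $S^{-1/2}$ (Theorem~\ref{thm:alg}). Both orders are for a fixed horizon.

\subsection{Related Literature}

CMDPs with hidden contexts are also called latent MDPs. Guarantees under separation assumptions are given by \citet{brunskill}, \citet{hallak}, \citet{kwon21} and \citet{chen24}. With no such assumption, \citet{kwon24} learn from a number of trajectories that is polynomial for fixed $K$, with exponent $O(K)$. The lower bound $\Omega((SA/K)^K)$ is due to \citet{kwon21}. A related bound of \citet{chen24} gives $\Omega(A^{K-1})$ at accuracy $1/(4K)$.

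Our construction borrows two ideas. From \citet{kwon21} we take the idea of spending one context per step to hide the effect of a wrong action. From the sum-check protocol \citep{lfkn} and axis-parallel low-degree tests \citep{bfl} we take a walk in which a false claim about a polynomial almost always leads to another false claim. The new step is to hide only the rare transitions at which a false claim turns into a true one. This is why the hiding contexts can be rare.

Our algorithm uses a log-barrier design in the style of \citet{kiefer}, used for exploration in MDPs by \citet{li}. Its updates are those of the relaxation method \citep{motzkin}.

The setting differs from neighboring models of robustness as follows.
\begin{enumerate}
\item In \textbf{corruption-robust RL} \citep{lykouris,wu,wei,jin}, the adversary chooses which trajectories to alter. The guarantees multiply the amount of corruption by a polynomial in $S$, $A$ and the horizon. Our lower bounds need no such choice. Our upper bound is for the weaker adversary who cannot choose, and its error does not depend on $A$.
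\item \textbf{Huber contamination} \citep{huber} alters each sample independently, as our rare contexts do. For linear contextual bandits, \citet{ckmy} show that its cost need not grow with the dimension. Corollary~\ref{cor:exp} rules out the analogous statement for polynomial learners in tabular MDPs.
\item \textbf{Robust policy gradient} \citep{zhang} tolerates a constant fraction of bad trajectories under an exploratory assumption. We make no such assumption.
\item With \textbf{misspecified linear features}, avoiding a polynomial amplification of the error costs exponentially many samples \citep{du,lattimore}. We find a similar effect without function approximation.
\end{enumerate}

\subsection{Paper Structure}

Section~\ref{sec:model} defines the model. Section~\ref{sec:results} states the theorems and describes the hard instances and the algorithm. Section~\ref{sec:conc} lists what remains open. The appendices contain complete proofs.

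\section{Contextual Markov Decision Processes}\label{sec:model}

\begin{Definition}
A \textbf{CMDP} consists of $S$ states, $A$ actions, an initial state $x_0$, a reward function $r(x)\in[0,1]$, and a transition kernel $p^c(y|x,a)$ for each context $c$.
\end{Definition}

A trajectory has $T$ transitions, all drawn from the same context. A policy $\pi$ may randomize and may depend on the trajectory so far. We write
\[
J_c^\pi=\E_c^\pi\sum_{t=1}^T r(x_t),\qquad J_c^*=\max_\pi J_c^\pi .
\]

\subsection{General Setup}

The learner knows the states, the actions, $x_0$, $r$ and $T$. It generates trajectories one after another and never observes their contexts. Throughout, $0<\eta\le 1/2$ is known to the learner.

\begin{Assumption}[Dominant context]\label{ass:dom}
Given all earlier trajectories, each trajectory has context $0$ with probability at least $1-\eta$. Otherwise its context is arbitrary, and may depend on the past and on the learner's policy.
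\end{Assumption}

The \textbf{loss} of a policy $\pi$ is $J_0^*-J_0^\pi$. If a policy has loss $\ell$, then playing it costs at most $\ell+\eta T$ expected regret per trajectory against an agent who knows every context, which is the benchmark of \citet{hallak}.

Our lower bounds use independent contexts with known frequencies.

\begin{Definition}\label{def:hard}
Consider a finite family of CMDPs with contexts $0,\dots,K-1$, drawn i.i.d.\ with known probabilities $w_c$, where $w_0\ge1-\eta$. The reward is $1$ in one absorbing state $\top$ and $0$ elsewhere. The family is \textbf{$N$-hard} if the following hold.
\begin{enumerate}
\item In each member, one stationary policy is optimal in all contexts. In context $0$ it reaches $\top$ within the horizon with probability one.
\item For every learner and every $H$, there is a member in which the learner receives any reward during its first $H$ trajectories with probability at most $H/N$.
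\end{enumerate}
\end{Definition}

In such a family, an agent who knows the model has zero regret and succeeds on at least a $1-\eta$ fraction of the trajectories in expectation. A learner with $H\ll N$ trajectories most likely never succeeds. An output policy can be treated as trajectory $H+1$, so in some member it succeeds with probability at most $(H+1)/N$.

\section{Problem Definition and Solution}\label{sec:results}

The problem is to find a policy with small loss under Assumption~\ref{ass:dom}. We first show that the assumption does not remove the exponential dependence on $K$.

\begin{Theorem}\label{thm:main}
Let $K,A\ge2$, and put
\[
L=\lceil\log_2 SA\rceil,\qquad \Lambda=16K^3\,\lceil KL/\eta\rceil^{\lceil\log_2(K+1)\rceil+2}.
\]
If $S\ge\Lambda$ and $T\ge KL$, there is an $(SA/\Lambda)^K$-hard family with $K$ contexts, $S$ states and $A$ actions.
\end{Theorem}

For fixed $K$ and $\eta$, the factor $\Lambda$ is polylogarithmic in $SA$, and the bound is $(SA)^{K-o(1)}$. The next theorem uses many actions in order to make $\eta$ much smaller relative to $S$.

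\begin{Theorem}\label{thm:cube}
For every $K\ge2$ and $\eta\in(0,1/2]$ there is an $A^{K-1}$-hard family with $K$ contexts, horizon $T=K$, and
\[
S\le 16K^{11}/\eta^3,\qquad \max\{S,K,1/\eta\}\le A\le(4K^4/\eta)^{K^2}.
\]
\end{Theorem}

The positive result places no limit on the number of contexts.

\begin{Theorem}\label{thm:alg}
Suppose Assumption~\ref{ass:dom} holds, and let $\delta\in(0,1)$. The algorithm of Section~\ref{sec:alg} uses $\widetilde O(S^5A^4T^3/\eta^4)$ trajectories, where $\widetilde O$ hides a factor $\log(SAT/\eta\delta)$, and polynomially many arithmetic operations. With probability at least $1-\delta$, it returns a time-dependent kernel $\hat p$ such that for every policy, the trajectory laws under $\hat p$ and $p^0$ are within total variation distance $24\eta\sqrt S\,T^2$. On this event, an optimal policy for $\hat p$ has loss at most $48\eta\sqrt S\,T^3$.
\end{Theorem}

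Call an exponent $\alpha$ \emph{attainable} if there are a constant $C$, a function $g$, and a learner with the following property. On every instance satisfying Assumption~\ref{ass:dom}, it uses at most $(SAT/\eta)^C$ trajectories and returns a policy of expected loss at most $g(T)\,\eta S^\alpha$.

\begin{Corollary}\label{cor:exp}
The exponent $1/2$ is attainable. No exponent below $1/3$ is attainable, even with unlimited computation.
\end{Corollary}

\begin{proof}
For the first claim, apply Theorem~\ref{thm:alg} with $\delta=\eta$. For the second, fix an integer $K\ge4C+2$ and let $\eta\to0$ in Theorem~\ref{thm:cube}. The learner uses at most $A^{4C}\le A^{K-2}$ trajectories. In some member its output therefore succeeds with probability at most $2/A$, and its expected loss is at least $1-4/A$, which tends to $1$. For $\alpha<1/3$, the promised loss $g(K)\eta S^\alpha$ tends to $0$.
\end{proof}

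\subsection{Discussion}

The obstacle is the number of trajectories. With i.i.d.\ contexts and unlimited data, one can evaluate every Markov policy on the whole population and obtain loss $O(\eta T)$. Uniform exploration with importance weighting does so with $A^T\,\mathrm{poly}(S,T,\log A,1/\eta)$ trajectories \citep{kmn}. In Theorem~\ref{thm:cube} we have $T=K$, so this exhaustive method has nearly the right exponent.

The number of contexts need not be fixed in Theorem~\ref{thm:main}. For constant $\eta$ and two actions, it gives instances with $K^{O(\log K)}$ states that require more than $2^K$ trajectories. Thus no algorithm achieves a small constant accuracy with a number of trajectories that is polynomial, or even quasi-polynomial, in $S,A,T$ and $K$.

Our instances are neither separated nor ergodic, so they do not contradict guarantees proved under those assumptions. They show that a small total frequency of unusual contexts cannot replace such assumptions unless it is polynomially small in $S$.

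\subsection{A Specific Instance}\label{sec:inst}

Theorems~\ref{thm:main} and~\ref{thm:cube} come from one construction. Its parameters are integers $n,D\ge1$ and $m\ge KD/\eta$, and a \emph{schedule} $i_1,\dots,i_K\in\{1,\dots,n\}$. Choose a prime $q$ with $Km<q\le2Km$, and let $\F$ be the field with $q$ elements. Fix disjoint sets $\Omega_1,\dots,\Omega_{K-1}\subseteq\F\setminus\{0\}$, each of size $m$.

The family is indexed by a \emph{key}: a polynomial $f$ over $\F$ in $n$ variables, of degree at most $D$ in each variable, with $f(0)=0$. For $u\in\F^n$, let $u[i\leftarrow z]$ denote $u$ with coordinate $i$ replaced by $z$.

\paragraph{States and actions.}
There are two absorbing states, $\top$ and $\bot$. The other states are triples $(t,u,v)$ with $0\le t<K$, $u\in U_t$ and $v\in\F$, where
\[
U_0=\{0\},\qquad U_t=\{u[i_t\leftarrow\xi]:u\in U_{t-1},\ \xi\in\Omega_t\}.
\]
For $t=0$ we keep only the initial state $(0,0,0)$. Each coordinate of a point of $U_t$ is either still $0$ or lies in the set used at its last update. So $|U_t|\le m^n$, and there are at most $Km^nq$ states. The state $(t,u,v)$ should be read as the assertion ``$f(u)=v$''.

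An action is a univariate polynomial $a$ of degree at most $D$ with $a(0)=0$. There are $q^D$ actions. In round $t$, playing $a$ at state $(t-1,u,v)$ makes the \emph{claim}
\[
g(z)=v+a(z)-a(u_{i_t}).
\]
The claim is \emph{true} if $g(z)=f(u[i_t\leftarrow z])$ as polynomials. For $t<K$, its $m$ distinct \emph{successors} are
\[
y(\xi)=\big(t,\ u[i_t\leftarrow\xi],\ g(\xi)\big),\qquad\xi\in\Omega_t .
\]
Call $y(\xi)$ \emph{lucky} if the claim is false but $g(\xi)=f(u[i_t\leftarrow\xi])$. At most $D$ successors are lucky, since a nonzero polynomial of degree at most $D$ has at most $D$ roots.

\paragraph{Contexts.}
We use three transition rules. Each sends its remaining probability to $\bot$.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Rule & Each lucky successor & Each other successor\\ \hline
Plain & $1/m$ & $1/m$\\
Filter & $0$ & $1/m$\\
Patch & $1/D$ & $0$\\ \hline
\end{tabular}
\end{center}
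Context $0$ uses Filter in rounds $1,\dots,K-1$. In round $K$ it moves to $\top$ if the claim is true, and to $\bot$ otherwise. Context $j\in\{1,\dots,K-1\}$ uses Plain before round $j$, Patch in round $j$, and Filter in rounds $j+1,\dots,K-1$. In round $K$ it always moves to $\bot$. The round is part of the state, so each context is a stationary MDP.

Put $Z_t=m+(K-1-t)D$. The frequencies are
\[
w_0=m/Z_0,\qquad w_j=D/Z_0\quad(1\le j<K).
\]
In particular $1-w_0\le KD/m\le\eta$.

Context $0$ never lets a false claim be repaired. On its own it would be easy to learn, because the missing successors reveal values of $f$. Context $j$ supplies the successors that are missing in round $j$, and then imitates context $0$ until the last round. It needs only $D/m$ times the frequency of context $0$, since it concentrates on those few successors. The next lemma says that the concealment is exact.

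\begin{Lemma}[Concealment]\label{lem:hide}
Fix any key and policy, and condition on a history that has not been absorbed before round $t$, together with the action of round $t$. If $t<K$, each successor has probability $Z_t/(mZ_{t-1})$. If $t=K$, the next state is $\bot$ unless all $K$ claims of the trajectory are true.
\end{Lemma}

So the learner receives no information about $f$ until it guesses $K$ correct actions in one trajectory. It remains to show that this is unlikely. A sequence $\xi\in\Omega_1\times\dots\times\Omega_{K-1}$ determines points $u^0=0$ and $u^t=u^{t-1}[i_t\leftarrow\xi_t]$. The correct actions along it are given by the linear map
\[
\Gamma_\xi(f)=\Big(f(u^{t-1}[i_t\leftarrow z])-f(u^{t-1}[i_t\leftarrow0])\Big)_{t=1}^K\ \in\ \F^{DK}.
\]

\begin{Lemma}[Hardness]\label{lem:hard}
If $T\ge K$ and every $\Gamma_\xi$ has rank at least $R$, the family is $q^R$-hard.
\end{Lemma}

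\begin{Lemma}[Two schedules]\label{lem:rank}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $K<2^n$, and let $2^{i_t-1}$ be the largest power of two dividing $t$. Then every $\Gamma_\xi$ has rank $DK$.
\item Let $n=2$ and $D=K^2$, with the schedule $1,2,1,2,\dots$. Then every $\Gamma_\xi$ has rank at least $D(K-1)$.
\end{enumerate}
\end{Lemma}

Part (a) gives Theorem~\ref{thm:main}, and part (b) gives Theorem~\ref{thm:cube}. See Appendix~\ref{app:lower}.

\subsection{A Robust Algorithm}\label{sec:alg}

Estimating each state separately lets the rare contexts contribute an error of order $\eta$ at every state. We reduce the resulting factor $S$ to $\sqrt S$ by testing the model with two kinds of policies. Let $\hat d^\pi_t$ be the distribution of $x_t$ under policy $\pi$ in a model $\hat p=(\hat p_0,\dots,\hat p_{T-1})$.

\begin{Lemma}[Cover]\label{lem:cover}
Given $\hat p$ and $t$, one can compute in polynomially many arithmetic operations a set $\Phi_t$ of at most $S+1$ policies such that, for every policy $\pi$ and every nonnegative function $e$ on the states,
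\[
\ip{\hat d_t^\pi}{e}\le2\sqrt{2S}\,\max_{\phi\in\Phi_t}\ip{\hat d_t^\phi}{e}.
\]
\end{Lemma}

A \emph{test} of a policy $\phi$ at time $j$ collects $n_0$ new trajectories, where
\[
n_0=\big\lceil16S^2A^3\eta^{-2}\ln(2M/\delta)\big\rceil,\qquad M=(S^2AT/\eta^2+1)(S+1)T^2 .
\]
Each trajectory follows $\phi$ until $x_j$ and then takes a freshly drawn uniform action $a_j$. Let $\hat\nu(x)$ be the empirical frequency of $x_j=x$. Let $\hat\mu(x,a,y)$ be $A$ times the empirical frequency of $(x_j,a_j,x_{j+1})=(x,a,y)$. The test assigns to a kernel $p$ the convex score
\[
F(p)=\sum_x\max_a\big\|\hat\nu(x)\,p(\cdot|x,a)-\hat\mu(x,a,\cdot)\big\|_1 .
\]

The algorithm starts with all rows of $\hat p$ uniform. It repeats the following steps, and stops in any case once it would exceed $M$ tests.

\begin{mdframed}
\begin{enumerate}[leftmargin=44pt,label=\bfseries Step \arabic*:]
\item \textbf{Cover.} Compute $\Phi_0,\dots,\Phi_{T-1}$ for the current model.
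\item \textbf{Test.} For all $0\le j\le t<T$ and $\phi\in\Phi_t$, test $\phi$ at time $j$. If every test has $F(\hat p_j)\le4\eta$, return $\hat p$.
\item \textbf{Repair.} Otherwise take one test with $F(\hat p_j)>4\eta$ and a subgradient $G$ of $F$ at $\hat p_j$. Replace $\hat p_j$ by the Euclidean projection of $\hat p_j-(\eta/S)G$ onto the transition kernels.
\end{enumerate}
\end{mdframed}

The returned model has passed the tests derived from its own cover. For this reason the factor $\sqrt S$ is paid once and does not compound over time. Appendix~\ref{app:upper} gives the analysis.

\subsection{Extensions}

Exponential hardness at constant accuracy also holds for equally frequent contexts. In Section~\ref{sec:inst}, take schedule (a) and $m=D\lceil K/\eta\rceil$, and split context $0$ into $m/D$ identical copies. There are now $K'\le2K/\eta$ contexts of equal frequency, and the lower bound is $A^K\ge A^{\eta K'/2}$ with $A=q^D$.

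The proof of Theorem~\ref{thm:alg} does not use the Markov property of the rare contexts. They may be arbitrary processes, provided that they cannot see an action before it is drawn.

\section{Conclusions and Future Work}\label{sec:conc}

A few rare contexts can make a CMDP exponentially hard in the number of contexts, even when the goal is only to serve the dominant one. For fixed horizon, polynomial learners can tolerate a total frequency of order $S^{-1/2}$. They cannot in general tolerate one of order $S^{-1/3}$. We leave three questions open.
\begin{enumerate}
\item What is the best attainable exponent in Corollary~\ref{cor:exp}?
\item At constant $\eta$, is a lower bound exponential in $K$ possible with only $\mathrm{poly}(K)$ states and actions? Theorem~\ref{thm:main} needs quasi-polynomially many states, and Theorem~\ref{thm:cube} needs exponentially many actions.
\item What are the best polynomial factors in Theorem~\ref{thm:alg}? We have not tried to optimize its sample size or its dependence on $T$.
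\end{enumerate}

\appendix

\section{List of Notations}
\begin{center}
\begin{tabular}{|l|l|}
\hline
Notation & Meaning\\ \hline
$S,A,K$ & Numbers of states, actions and contexts\\
$T,H$ & Trajectory length and number of trajectories\\
$\eta$ & Bound on the total frequency of contexts other than $0$\\
$f,n,D$ & The key, its number of variables, and its degree bound in each\\
$q,m$ & Field size and number of successors of a claim\\
$\Gamma_\xi$ & Map from a key to the correct actions along $\xi$\\
$d_t^\pi,\hat d_t^\pi$ & Distribution of $x_t$ under $\pi$ in context $0$ and in $\hat p$\\ \hline
\end{tabular}
\end{center}

\section{Useful Lemmas}

\begin{Lemma}[\citealp{pinelis}]\label{lem:pinelis}
Let $X_1,\dots,X_k$ be martingale differences in a Euclidean space, with $\|X_i\|_2\le b$. For every $\lambda>0$,
\[
\Pr\Big(\Big\|\frac1k\sum_iX_i\Big\|_2\ge\lambda\Big)\le2\exp\big(-k\lambda^2/(2b^2)\big).
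\]
\end{Lemma}

We also use the following form of the simulation lemma of \citet{ks}.

\begin{Lemma}\label{lem:sim}
Let $e_j(x)=\max_a\TV\big(p^0(\cdot|x,a),\hat p_j(\cdot|x,a)\big)$. Under any policy $\pi$, the total variation distance between the laws of the first $t$ transitions in $p^0$ and in $\hat p$ is at most
\[
\min\Big\{\sum_{j<t}\ip{d_j^\pi}{e_j},\ \sum_{j<t}\ip{\hat d_j^\pi}{e_j}\Big\}.
\]
\end{Lemma}

\begin{proof}
As long as the two histories agree, use the same action in both and couple the next states maximally. The probability that they agree up to time $j$ and are then at $x$ is at most $\min\{d_j^\pi(x),\hat d_j^\pi(x)\}$. Given this event, they separate at the next step with probability at most $e_j(x)$. Sum over $j$ and $x$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Fix a history of $t\le K-1$ transitions that has not been absorbed. Let $b_c$ be $w_c$ times the product of its transition probabilities in context $c$. We compute $\sum_cb_c$.

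Each context $j>t$ has used only Plain, so $b_j=Dm^{-t}/Z_0$. There are $K-1-t$ such contexts.

Context $0$ has $b_0\ne0$ exactly when no transition was lucky, and then $b_0=m\cdot m^{-t}/Z_0$. A context $1\le j\le t$ has $b_j\ne0$ exactly when transition $j$ was lucky and no later transition was. In that case
\[
b_j=\frac D{Z_0}\cdot m^{-(t-1)}\cdot\frac1D=\frac{m\cdot m^{-t}}{Z_0}.
\]
Hence exactly one of the contexts $0,\dots,t$ contributes, and its contribution does not depend on which one it is. It follows that
\[
\sum_cb_c=m^{-t}\,\frac{m+(K-1-t)D}{Z_0}=m^{-t}\,\frac{Z_t}{Z_0}.
\]
The policy's action probabilities are the same in all contexts, so they cancel under conditioning. Dividing this sum at time $t$ by its value at time $t-1$ proves the first statement.

Only context $0$ can reach $\top$, and it does so only if the last claim is true. Suppose that a claim in a round $t<K$ is false. Filter then leads either to $\bot$ or to a state $(t,u,v)$ with $v\ne f(u)$. Every claim $g$ at such a state is false, since $g(u_{i_{t+1}})=v\ne f(u)$. By induction, the trajectory is absorbed in $\bot$ or its last claim is false. This proves the second statement.
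\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
At a state $(t-1,u,v)$ with $v=f(u)$, exactly one action makes a true claim, namely
\[
a(z)=f(u[i_t\leftarrow z])-f(u[i_t\leftarrow0]).
\]
A true claim has no lucky successors, and all its successors again satisfy $v=f(u)$. The initial state satisfies this equation too. So the stationary policy that always plays this action reaches $\top$ surely in context $0$, at the earliest possible time $K$. The other contexts never reach $\top$, so the policy is optimal in all contexts. The same argument shows that a trajectory along $\xi$ makes $K$ true claims if and only if its action sequence is $\Gamma_\xi(f)$.

Define a \emph{null environment} with no key. In round $t<K$ it moves to each successor with probability $Z_t/(mZ_{t-1})$, and to $\bot$ otherwise. In round $K$ it moves to $\bot$. Fix a learner. Let $E_f$ be the event that one of its first $H$ trajectories makes $K$ claims that are all true for $f$.

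Contexts are independent across trajectories. By Lemma~\ref{lem:hide}, the interaction with member $f$ can be coupled with the null interaction so that they agree up to and including the action that first causes $E_f$. No reward occurs before that action. Therefore
\[
{\Pr}_f(\text{some reward in the first $H$ trajectories})\le{\Pr}_{\rm null}(E_f).
\]
Now draw $f$ uniformly, independently of the null interaction. Fix a null trajectory that reaches round $K$, with sequence $\xi$ and actions $(a_1,\dots,a_K)$. The keys with $\Gamma_\xi(f)=(a_1,\dots,a_K)$ form either the empty set or a coset of the kernel of $\Gamma_\xi$. They have probability at most $q^{-R}$. A union bound gives $\E_f{\Pr}_{\rm null}(E_f)\le Hq^{-R}$, so some key satisfies the required bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
(a) We prove the following interpolation statement by induction on $n$. Consider $k<2^n$ rounds of the schedule, starting at any $u^0\in\F^n$, in which each update $u^t=u^{t-1}[i_t\leftarrow\xi_t]$ for $t<k$ changes the coordinate. Let $v_0\in\F$, and let $g_1,\dots,g_k$ be polynomials of degree at most $D$ that agree at the junctions:
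\[
g_1(u^0_{i_1})=v_0,\qquad g_{t+1}(u^t_{i_{t+1}})=g_t(\xi_t)\quad(t<k).
\]
Then some $f$ of degree at most $D$ in each variable has $f(u^0)=v_0$ and $f(u^{t-1}[i_t\leftarrow z])=g_t(z)$ for all $t\le k$.

If $k=0$, take $f=v_0$; this covers $n=0$. Otherwise put $s=2^{n-1}$. If $k<s$, the last variable is never used, and the induction hypothesis applies.

If $k\ge s$, round $s$ is the only round that uses the last variable. Let $\alpha=u^0_n$, and let $\beta=\xi_s\ne\alpha$. If $k=s$, choose any $\beta\ne\alpha$ instead. The rounds before $s$ and the rounds after $s$ each follow the schedule for $n-1$ variables, because $i_{s+j}=i_j$ for $0<j<s$. The induction hypothesis gives a polynomial $f_\alpha$ for the earlier rounds, with starting value $v_0$, and a polynomial $f_\beta$ for the later rounds, with starting value $g_s(\beta)$. Let $u'$ consist of the first $n-1$ coordinates of $u^{s-1}$. Then $f_\alpha(u')=g_s(\alpha)$ and $f_\beta(u')=g_s(\beta)$. Set
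\[
f(x,z)=g_s(z)+\frac{z-\beta}{\alpha-\beta}\big(f_\alpha(x)-g_s(\alpha)\big)+\frac{z-\alpha}{\beta-\alpha}\big(f_\beta(x)-g_s(\beta)\big).
\]
This polynomial has degree at most $D$ in each variable. It equals $f_\alpha$ when $z=\alpha$, equals $f_\beta$ when $z=\beta$, and equals $g_s$ when $x=u'$. The induction is complete.

In our construction every update changes its coordinate, because the sets $\Omega_t$ are disjoint and exclude $0$. Any sequence of $K$ actions along $\xi$ produces claims that agree at the junctions, with $v_0=0$. Some key makes all of these claims true. Thus $\Gamma_\xi$ is onto $\F^{DK}$.

(b) The odd rounds use $k_1=\lceil K/2\rceil$ horizontal lines, and the even rounds use $k_2=\lfloor K/2\rfloor$ vertical lines. These lines are distinct, again because the sets $\Omega_t$ are disjoint and exclude $0$. A key lies in the kernel of $\Gamma_\xi$ exactly when it is constant on each line. Consecutive lines meet and the first contains $0$, so such a key vanishes on all of them.

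The kernel therefore consists of the keys divisible by the product of the $K$ linear equations of the lines. Its dimension is $(D+1-k_1)(D+1-k_2)$. The space of keys has dimension $(D+1)^2-1$, so the rank is
\[
(D+1)K-k_1k_2-1=DK-(k_1-1)(k_2-1)\ge D(K-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $n=\lceil\log_2(K+1)\rceil$, $m=\lceil KL/\eta\rceil$, and schedule (a). The construction has at most $S_0=Km^nq$ states, whatever the value of $D$. Since $q\le2Km$, we have $4S_0q\le\Lambda\le S$. Let $D$ be the largest integer with $q^D\le SA/(4S_0)$. Then $1\le D\le L$, so $m\ge KD/\eta$ as required. Also $q^D>SA/(4S_0q)\ge SA/\Lambda$. By Lemmas~\ref{lem:hard} and~\ref{lem:rank}(a), the family is $q^{DK}$-hard, and hence $(SA/\Lambda)^K$-hard.

It remains to use $A$ actions in place of $q^D$. Replace each nonabsorbing state by an $A$-ary tree, filled level by level, with $I=\lceil(q^D-1)/(A-1)\rceil$ internal nodes. It has at least $q^D$ leaves and depth at most $L$. Label the leaves by the old actions, using each at least once. The internal nodes are the new states. Moves between them are deterministic, and moving to a leaf performs the old transition for its label.

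Since $I\le1+2q^D/A$, the number of states is at most $S_0+S/2\le S$. Add unreachable states to make it exactly $S$. Moves inside a tree depend on neither the key nor the context. So a learner for the new family can be simulated in the old one, and the bound on its success probability still holds. The policy that goes to a shallowest leaf labeled by the correct action is stationary and optimal in all contexts. In context $0$ it reaches $\top$ within $KL\le T$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Take $n=2$, $D=K^2$, $m=\lceil K^3/\eta\rceil\le2K^3/\eta$, and schedule (b). Then
\[
S\le Km^2q\le2K^2m^3\le16K^{11}/\eta^3,\qquad A=q^D\le(4K^4/\eta)^{K^2}.
\]
Since $q>Km$ and $D\ge4$, we have $A\ge q^4\ge\max\{S,K,1/\eta\}$. By Lemmas~\ref{lem:hard} and~\ref{lem:rank}(b), the family is $q^{D(K-1)}$-hard, and $q^{D(K-1)}=A^{K-1}$.
\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}

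\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We drop the index $t$ and consider only states that are reachable at time $t$ in $\hat p$. For each such state $x$, let $\pi_x$ maximize $\hat d^\pi(x)$. We first construct a mixture of policies $\psi$ such that
\begin{equation}\label{eq:design}
\sum_x\frac{\hat d^\pi(x)}{\hat d^\psi(x)}\le2S\qquad\text{for every policy }\pi .
\end{equation}
Start with the uniform mixture of the $\pi_x$. The left side of \eqref{eq:design} can be maximized by dynamic programming. If some $\pi$ violates it, replace $\psi$ by the mixture $(2S\psi+\pi)/(2S+1)$. Write $\rho_x=\hat d^\pi(x)/\hat d^\psi(x)$. The potential $\sum_x\ln\hat d^\psi(x)$ increases by
\[
\sum_x\ln\frac{1+\rho_x/(2S)}{1+1/(2S)}\ \ge\ \ln\Big(1+\frac{\sum_x\rho_x}{2S}\Big)-\frac12\ \ge\ \ln2-\frac12\ >\ \frac16 .
\]
The potential starts within $S\ln S$ of its upper bound $\sum_x\ln\hat d^{\pi_x}(x)$. So \eqref{eq:design} holds after at most $6S\ln S$ replacements.

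Let $\Phi_t$ consist of $\psi$ and the policies $\pi_x$. Fix any $\pi$, and let $B$ be the set of states with $\hat d^\pi(x)>\sqrt{2S}\,\hat d^\psi(x)$. By \eqref{eq:design}, $|B|\le\sqrt{2S}$. For $e\ge0$,
\[
\ip{\hat d^\pi}{e}\le\sqrt{2S}\,\ip{\hat d^\psi}{e}+\sum_{x\in B}\hat d^{\pi_x}(x)e(x)\le2\sqrt{2S}\max_{\phi\in\Phi_t}\ip{\hat d^\phi}{e}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
\emph{The true kernel has a small score.}
Consider a test of $\phi$ at time $j$. By Assumption~\ref{ass:dom}, the conditional law of each of its trajectories is $1-\eta$ times the law in context $0$, plus a nonnegative measure of mass $\eta$. Define $\nu$ and $\mu$ like $\hat\nu$ and $\hat\mu$, with each indicator replaced by its conditional expectation given the earlier trajectories. The action $a_j$ is uniform and independent of everything before it. Hence
\[
\nu(x)=(1-\eta)d_j^\phi(x)+o(x),\qquad
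\mu(x,a,y)=(1-\eta)d_j^\phi(x)p^0(y|x,a)+o(x,a,y),
\]
where the terms $o$ are nonnegative, $\sum_yo(x,a,y)=o(x)$ for every $a$, and $\sum_xo(x)=\eta$. In particular,
\[
\sum_x\max_a\|\nu(x)p^0(\cdot|x,a)-\mu(x,a,\cdot)\|_1\le2\eta .
\]

The vector $(\hat\mu-\mu)/A$ has $S^2A$ coordinates. It is an average of $n_0$ martingale differences of Euclidean norm at most $\sqrt2$. Apply Lemma~\ref{lem:pinelis} with $\lambda=\eta/(2SA^{3/2})$, and take a union bound over the at most $M$ tests. With probability at least $1-\delta$, every test has $\|\hat\mu-\mu\|_1\le\eta/2$, and consequently $\|\hat\nu-\nu\|_1\le\eta/2$. We work on this event. Every test then satisfies
\begin{equation}\label{eq:true}
F(p^0)\le3\eta .
\end{equation}

\emph{The algorithm returns in Step 2.}
For any two arrays $p$ and $p'$,
\[
|F(p)-F(p')|\le\sum_x\hat\nu(x)\max_a\|p(\cdot|x,a)-p'(\cdot|x,a)\|_1\le\sqrt S\,\|p-p'\|_2 .
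\]
So every subgradient has $\|G\|_2^2\le S$. At a repair, convexity and \eqref{eq:true} give $\ip{G}{\hat p_j-p^0}\ge F(\hat p_j)-F(p^0)>\eta$. Projection does not increase the distance to $p^0$. Hence a repair decreases $\sum_j\|\hat p_j-p^0\|_2^2$ by at least
\[
2(\eta/S)\eta-(\eta/S)^2S=\eta^2/S .
\]
Initially this sum is at most $SAT$, so there are at most $S^2AT/\eta^2$ repairs. Each pass runs at most $(S+1)T^2$ tests. The algorithm therefore returns in Step 2 within $M$ tests, using at most $Mn_0=\widetilde O(S^5A^4T^3/\eta^4)$ trajectories. Covers, subgradients and projections onto simplices all take polynomially many arithmetic operations.

\emph{The returned model is accurate.}
Let $e_j\in[0,1]^S$ be as in Lemma~\ref{lem:sim}. Fix $\phi\in\Phi_t$ and $j\le t$, and consider the corresponding test in the final pass. By the triangle inequality,
\[
2\ip{\hat\nu}{e_j}\le F(\hat p_j)+F(p^0)\le7\eta .
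\]
Thus $\ip{\nu}{e_j}\le4\eta$. Since $\nu\ge(1-\eta)d_j^\phi\ge d_j^\phi/2$, we obtain
\[
\ip{d_j^\phi}{e_j}\le8\eta\qquad(j\le t).
\]
Lemma~\ref{lem:sim} now gives $\TV(d_t^\phi,\hat d_t^\phi)\le8\eta t$, and so $\ip{\hat d_t^\phi}{e_t}\le8\eta(t+1)$. This holds for every $\phi\in\Phi_t$. By Lemma~\ref{lem:cover}, every policy $\pi$ satisfies
\[
\sum_{t<T}\ip{\hat d_t^\pi}{e_t}\le2\sqrt{2S}\sum_{t<T}8\eta(t+1)=8\eta\sqrt{2S}\,T(T+1)\le24\eta\sqrt S\,T^2 .
\]
A second application of Lemma~\ref{lem:sim} gives the total variation bound. Total rewards lie in $[0,T]$, so the value of each policy in $\hat p$ is within $24\eta\sqrt S\,T^3$ of its value in $p^0$. An optimal policy for $\hat p$ therefore has loss at most $48\eta\sqrt S\,T^3$.
\end{proof}

\end{document}
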